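# Separating the Two Semantics of Weight Constraint Programs: Succinctness and New Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weight constraint program can be read under the stable model semantics or under the answer set semantics based on conditional satisfaction. Liu and You showed that the first simulates the second in linear size and without new atoms. We prove that the converse fails by an exponential margin. There is a program with $n$ atoms and $O(n^3)$ rules such that every weight constraint program over the same atoms that has its stable models as answer sets is of size $2^{\Omega(n^{1/150})}$. The bound is unconditional, and it allows real weights, constraints in rule heads and arbitrary recursion. We then admit new atoms. For programs with integer weights in which no constraint contains an atom with both signs, $O(\log n)$ new atoms suffice for a polynomial translation into a basic program, one whose heads are atoms. For basic targets, which include aggregate programs without $\ne$, this number is optimal up to a constant factor: with at most $\frac17\log_2 n-O(1)$ new atoms, size $2^{\Omega(n^{1/7})}$ may be needed.

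**Keywords:** Stable model, Weight constraint, Conditional satisfaction, Succinctness.

## 1 Introduction

Weight constraints are the form in which answer set solvers usually receive counting and summation. Their standard meaning is the *stable model semantics* of Simons et al. (2002). A second meaning comes from the study of aggregates (Pelov et al. 2007; Son et al. 2007). It rests on conditional satisfaction and admits only non-circular justifications. Following Liu and You (2011), we call it the *answer set semantics*.

Liu and You showed that the two semantics differ over upper bounds, which under stable models can act as double negations (Ferraris and Lifschitz 2005) and let an atom justify itself. They also gave a linear transformation, with no new atoms, that turns the answer sets of a program into the stable models of another. Their results leave the opposite direction open. Is circular justification only an anomaly, or does it let a small program say something that no small non-circular program can say?

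Expressibility does not settle this, since choice rules and integrity constraints define every family of sets under either semantics. The question concerns succinctness in the sense of Gogic et al. (1995). We answer it with three results.

1. Without new atoms, the stable model semantics is exponentially more succinct (Theorem 1). Only ordinary equivalence is demanded of the translation, which need not be modular or efficiently computable.
2. With $O(\log n)$ new atoms the gap disappears, for integer weights and constraints in which no atom has both signs. The target can even be a basic program (Theorem 2).
3. For basic targets, $\Omega(\log n)$ new atoms are necessary to avoid exponential size (Theorem 3).

We know of no published superpolynomial lower bound for weight constraint programs under ordinary equivalence. The separation of Lifschitz and Razborov (2006) has propositional formulas as its target and uses a complexity assumption. The intranslatability results of Janhunen (2006) assume modularity.

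Theorem 1 meets two obstacles. First, a program can reject a set because its atoms are not derivable, and derivability is a recursive computation. We show that under conditional satisfaction this mechanism can be neutralized: if all larger sets are answer sets, it rejects at most a fraction $t/n$ of the sets of size $t$.

Second, a set can be rejected because it violates a rule. We must therefore show that a polytope with few facets cannot contain many unwanted sets and no wanted one. This is a problem about depth-three circuits with threshold gates at the bottom (Hansen and Podolskii 2015). The estimates of Kane (2014) and O'Donnell et al. (2019) reach only densities that are a fixed power of $1/n$. The lower bound of Williams (2014) is for a function in NEXP, and those of Tomar (2026) for inner product concern low-degree polynomials of threshold gates. We therefore prove the statement that we need.

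The paper is arranged as follows. Section 2 fixes the definitions. Section 3 proves the separation from a proposition on polytopes, which Section 4 establishes. Section 5 treats new atoms, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Weight Constraint Programs

A *weight constraint* $W$ has the form
$$l\,[a_1=w_{a_1},\dots,a_p=w_{a_p},\ \mathit{not}\ b_1=w_{b_1},\dots,\mathit{not}\ b_q=w_{b_q}]\,u$$
with nonnegative real weights. Either bound may be missing, and we omit weights equal to 1. For a set $M$ of atoms, $w(W,M)$ is the total weight of the literals true in $M$, and $M\models W$ means $l\le w(W,M)\le u$. A literal $x$ abbreviates $1[x]1$.

A *program* is a finite set of rules $W_0\leftarrow W_1,\dots,W_r$. It is *basic* if every head is an atom. Its *size* is the number of occurrences of constraints in it. Our lower bounds thus charge nothing for long constraints or large weights. Our constructions are also polynomial in bit length.

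### 2.2 The Two Semantics

Let $M$ be a model of a program $P$. Each semantics says when a rule *applies* to a set $S\subseteq M$. An applicable rule derives the atoms of $M$ that occur positively in its head.

Under the stable model semantics, a rule applies if every constraint $W$ in its body satisfies
$$w(W,M)\le u\qquad\text{and}\qquad \sum_{a_i\in S}w_{a_i}+\sum_{b_i\notin M}w_{b_i}\ge l. \tag{1}$$

Under the answer set semantics, a rule applies if $S\models_M W$ for every $W$ in its body. This is *conditional satisfaction*: $I\models W$ whenever $S\subseteq I\subseteq M$. It is preserved when $S$ grows or $M$ shrinks, as long as $S\subseteq M$.

The model $M$ is a *stable model*, respectively an *answer set*, if repeated derivation from $\emptyset$ yields all of $M$. These are the usual definitions by reducts and instances, restated for models.

**Example 1.** Write $\mathit{in}(a)$ for $[\mathit{not}\ a]\,0$. By (1), a constraint with no lower bound is simply a test on $M$. Hence the rule $a\leftarrow \mathit{in}(a)$ has stable models $\emptyset$ and $\{a\}$. Its only answer set is $\emptyset$. This is Liu and You's example of circular justification. ∎

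A program $Q$ *represents* $P$ if the stable models of $P$ are exactly the sets $M\cap At(P)$, where $M$ ranges over the answer sets of $Q$. Atoms of $Q$ outside $At(P)$ are *new*.

A SUM, COUNT, AVG, MIN or MAX aggregate with a comparison other than $\ne$ is equivalent to at most three linear inequalities in its own atoms. Conditional satisfaction of a body depends only on which sets satisfy it. Our lower bounds therefore also hold when $Q$ has such aggregates in its bodies.

### 2.3 Probabilistic Tools

We write KL for relative entropy, with natural logarithms. We use its chain rule, Pinsker's inequality, the Chernoff bound and two further inequalities.

*Bounded differences* (McDiarmid 1989). If changing one of $N$ independent variables changes $F$ by at most $c$, then $\Pr(|F-\mathbb EF|>\varepsilon)\le2\exp(-2\varepsilon^2/(Nc^2))$.

*The Kolmogorov–Rogozin inequality* (Rogozin 1961). Let $\mathrm{conc}(Z,\ell)$ be the largest probability that $Z$ lies in a closed interval of length $\ell$. There is an absolute constant $C$ such that, for independent real variables $Z_i$, all $\ell>0$ and all $L\ge0$,
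$$\mathrm{conc}\Big(\sum_i Z_i,\ L\Big)\le\frac{C\,(1+L/\ell)}{\sqrt{\sum_i\big(1-\mathrm{conc}(Z_i,\ell)\big)}}. \tag{2}$$

## 3 Separating Stable Models from Answer Sets

### 3.1 When Models Are Answer Sets

**Lemma 1.** *Let $Q$ be a program over a set $V$ of $n$ atoms, and let $0<t<n$. Suppose that every subset of $V$ with more than $t$ atoms is an answer set of $Q$. Then at most $\frac tn\binom nt$ sets of size $t$ are models of $Q$ without being answer sets.*

*Proof.* We identify an unknown set $M$ of size $t$ by asking, once for each atom, whether it belongs to $M$. Let $S$ be the set of atoms answered "yes" so far, and $Z$ the set of all atoms not answered "no". Then $S\subseteq M\subseteq Z$.

While $|Z|>t$, the set $Z$ is an answer set and $S\ne Z$. So $S$ is not closed under derivation with respect to $Z$. Some $a\in Z\setminus S$ therefore occurs positively in the head of a rule whose body $S$ conditionally satisfies with respect to $Z$. We ask about the first such atom. Once $|Z|=t$, we ask the remaining questions in a fixed order.

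Suppose that the last answer is "no". Then every question was asked while $|Z|>t$. Each atom of $M$ was added to $S$ by a rule that applies with respect to $Z$, and hence with respect to $M\subseteq Z$. If $M$ is a model, it is therefore an answer set.

The sequence of answers determines $M$ and contains "yes" exactly $t$ times. At most $\binom{n-1}{t-1}=\frac tn\binom nt$ such sequences end in "yes". ∎

The passage from $Z$ to $M$ is invalid for stable models, because $\mathit{in}(a)$ may hold in $Z$ and fail in $M$.

### 3.2 When Circular Justification Computes

Let $n=2h\ge4$ and $V=\{p_1,q_1,\dots,p_h,q_h\}$. Pair $i$ is *full* in $M$ if $p_i,q_i\in M$. We call $M$ *odd* or *even* according to its number of full pairs. Define the following tests on $M$:

- $\mathit{full}(i)$ is $[\mathit{not}\ p_i,\mathit{not}\ q_i]\,0$;
- $\mathit{gap}(i,j)$ is the list of constraints $[p_l,q_l]\,1$ for $i<l<j$;
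- $\mathit{big}$ is $[\mathit{not}\ a:a\in V]\,h$, which says that $|M|\ge h$.

The basic program $P_n$ consists of the following $O(n^3)$ rules, where $a$ ranges over $V$:
$$\begin{aligned}
p_i&\leftarrow \mathit{gap}(0,i),\ \mathit{full}(i)\\
p_j&\leftarrow p_i,\ \mathit{full}(i),\ \mathit{gap}(i,l),\ \mathit{full}(l),\ \mathit{gap}(l,j),\ \mathit{full}(j)\qquad(i<l<j)\\
a&\leftarrow \mathit{in}(a),\ p_i,\ \mathit{full}(i),\ \mathit{gap}(i,h+1)\\
a&\leftarrow \mathit{in}(a),\ \mathit{big}.
\end{aligned}$$
The third line resembles the saturation technique of Eiter and Gottlob (1995).

**Lemma 2.** *Every set of at least $h$ atoms is a stable model of $P_n$. A set of $h-1$ atoms is a stable model if and only if it is odd.*

*Proof.* Every set $M$ is a model, since each body tests that its head is in $M$. If $|M|\ge h$, the last line derives $M$.

Let $|M|=h-1$. The first two lines derive $p_i$ for the first, third, fifth, … full pair. If $M$ is odd, the last full pair is among these, and the third line derives $M$. If $M$ is even, these atoms form a proper subset of $M$ that is closed under all rules. ∎

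### 3.3 The Lower Bound

Identify subsets of $V$ with points of $\{0,1\}^n$. The next statement is proved in Section 4.

**Proposition 1.** *Let $k$ be a sufficiently large integer and let $n\ge k^{150}$ be even. Let $\Pi\subseteq\{0,1\}^n$ be the solution set of at most $2^k$ linear inequalities with real coefficients. If the points of $\Pi$ are all even or all odd, then $|\Pi|<2^{n-k}$.*

**Theorem 1.** *Every weight constraint program that represents $P_n$ without new atoms has size $2^{\Omega(n^{1/150})}$.*

*Proof.* Let $n$ be large, $t=h-1$ and $k=\lfloor n^{1/150}\rfloor$. Suppose that $Q$ represents $P_n$ and has size $m\le2^{k/2}$.

The number of even sets of size $t$ minus the number of odd ones is the coefficient of $z^t$ in $(1+2z-z^2)^h$. On the unit circle, $|1+2z-z^2|\le2\sqrt2$. So this coefficient is at most $2^{3n/4}$ in absolute value.

By Lemma 2, no even set of size $t$ is an answer set of $Q$, and Lemma 1 applies. Since $t/n=\frac12-\frac1n$, at least
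$$\frac1n\binom nt-2^{3n/4}\ \ge\ \frac{2^n}{n^3}$$
sets of size $t$ are not models of $Q$. Each of them satisfies the body of some rule and violates one of the two bounds of its head. One of these at most $2m$ cases holds for at least $2^{n-k}$ sets.

Let $\Pi$ consist of all sets of size $t$ for which this case holds. It is defined by at most $2m+2\le2^k$ inequalities. Its members are not models of $Q$, so they are all even. This contradicts Proposition 1. ∎

## 4 Parity on Large Polytopes

We prove Proposition 1 by studying a random point $X$ of $\Pi$ with a few blocks hidden. A *searcher* sees a perturbed copy of $X$ and moves it towards $X$. Parity is sensitive, so the copy keeps falling outside $\Pi$. Each violated inequality either lowers a relative entropy or is nearly tight at $X$. A *referee* collects $k$ nearly tight inequalities, and these show that $\Pi$ is small.

The search for a point of the wrong parity is in the spirit of top-down circuit lower bounds (Håstad et al. 1995). The gradual disclosure of a random point recalls stochastic localization (Eldan 2013).

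### 4.1 The Experiment

Suppose that $\Pi$ is a counterexample. Asymptotic notation refers to $k\to\infty$. Put
$$\gamma=k^{-4},\quad \xi=k^{-18},\quad H=k^{22},\quad \kappa=k^{-24},\quad \eta=k^{-27},\quad s=k^{58},\quad N=2k^{141},\quad\lambda_0=s/N.$$
Let $D$ be the least power of two with $D\ge100N$. Let $b=(k+1)\log_2D$ and $\Omega=\{0,1\}^b$.

Since $Nb\le n$, we can fix all but $Nb/2$ pairs without lowering the density of $\Pi$. Group the remaining atoms into $N$ blocks of $b$ atoms, so that each block $i$ of $p$-atoms has a partner $i'$ holding the corresponding $q$-atoms, and conversely. Now $\Pi\subseteq\Omega^N$. Replacing $x_i$ by $u$ changes the parity of $x$ exactly when $\langle u\oplus x_i,x_{i'}\rangle$ is odd. The domain is finite, so the inequalities can be written as
$$f_j(x)=\sum_{i=1}^N\varphi_{ji}(x_i)\ge0\qquad(1\le j\le2^k).$$

**Classes.** A list $J$ of at most $k$ indices defines, for each block $i$, a partition of $\Omega$ into *classes*. Start with the single class $\Omega$. For each $j$ in $J$ in turn, sort every class by $\varphi_{ji}$ and cut it into $D$ equal consecutive parts. Ties are always broken in a fixed order. Write $B_i(u)$ for the class of $u$. All classes have the same size $|B|\ge D$.

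Let $\mu$ be the distribution of $(i,u,w)$ in which $i$ and $u$ are uniform and $w$ is uniform in $B_i(u)$. For families of sets $G_i\subseteq A_i\subseteq\Omega$, put
$$|G|_A=\mu(u\in G_i,\ w\in A_i).$$

**Two measures.** Under $\Pr_0$, the point $X$ is uniform in $\Omega^N$, and an independent set $T$ contains each block independently with probability $\lambda_0/(1+\lambda_0)$. Let $\Pr$ be $\Pr_0$ conditioned on $X\in\Pi$ and $|T|\le2s$. Then
$$\Pr\le2^{k+1}\,{\Pr}_0. \tag{3}$$
Probabilities refer to $\Pr$ unless we say otherwise.

**Rounds.** There are $k$ rounds, all with the same $X$ and $T$. The list $J$ starts empty and gains one index per round. At the start of a round we draw a *replacement* $R_i$ uniformly from $B_i(X_i)$ for every $i$, by drawing its rank in the class with fresh randomness.

### 4.2 Finding Nearly Tight Inequalities

In each round the searcher receives $J$ and the *centre* $y$, where $y_i=R_i$ for $i\in T$ and $y_i=X_i$ otherwise. It is not told $T$, and it remembers nothing else from earlier rounds. Its *state* is all that it has seen in the current round.

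Every block of $T$ starts the round *hidden*. Let $\omega=\{(i,X_i):i\text{ is hidden}\}$, whose elements we call *moves*. The searcher learns only through *sieves*. In a sieve it chooses numbers $a_i(u)\in[0,1]$, and each block receives a fresh coin uniform in $[0,1]$. A hidden block whose coin exceeds $a_i(X_i)$ is *exposed*: the searcher learns $(i,X_i)$ and sets $y_i:=X_i$.

The searcher keeps a rate $\lambda$, initially $\lambda_0$, and sets $A_i$, initially $\Omega$. They define a *reference distribution* $\rho$ for $\omega$. Under $\rho$, each unexposed block with $y_i\in A_i$ independently makes no move, with weight 1, or makes the move $(i,u)$, with weight $\lambda/|B|$ for each $u\in A_i\cap B_i(y_i)$. Other blocks make no move. The *potential* is
$$\Phi=\mathrm{KL}(\text{law of }\omega\text{ given the state}\ \|\ \rho).$$

Let $\rho'$ be any such product distribution, with arbitrary move weights. Conditioning $\rho'$ on the outcome of a sieve multiplies the move weights of the unexposed blocks by $a_i(u)$. By the chain rule, the relative entropy to $\rho'$ before the sieve equals
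$$\mathrm{KL}(\text{outcome}\ \|\ \text{outcome under }\rho')+\mathbb E\big[\text{relative entropy to the conditioned }\rho'\big]. \tag{4}$$

The following two sieves turn $\rho$ into the new reference distribution. By (4), neither increases $\Phi$ in expectation.

- *Sampling* uses $a_i(u)=1-1/(2s)$ and multiplies $\lambda$ by this number.
- *Deleting* $G$ uses $a_i(u)=0$ if $u\in G_i$ or $y_i\in G_i$, and $a_i(u)=1$ otherwise. It replaces $A_i$ by $A_i\setminus G_i$.

A *step* proceeds as follows. The small absolute constant $c_1>0$ is fixed in the proof of Lemma 4.

**(a)** Sample. If now $y\in\Pi$, the step ends.

**(b)** Take the first $j$ with $f_j(y)<0$. For $u\in A_i$, let $d_i(u)$ be the distance from $\varphi_{ji}(u)$ to the lower median of $\varphi_{ji}$ on $A_i\cap B_i(u)$. List these pairs $(i,u)$ by decreasing $d$, and let $G^0$ be the shortest initial segment with $|G^0|_A\ge\eta$. Then $|G^0|_A\le2\eta$. Let $\Delta$ be the least value of $d$ in $G^0$, and put $\tau=c_1\Delta\sqrt{s\eta}$. Delete $G^0$. Unless this lowers $f_j(y)$ by at least $\tau$, the step ends.

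**(c)** With the new $A$ and $y$, put
$$S=\sum_{(i,u)\in\omega}\big(\varphi_{ji}(u)-\varphi_{ji}(y_i)\big),\qquad \sigma^2=s\,\mathbb E_\mu\big[d_i(u)^2\,\mathbf 1_{u,w\in A_i}\big]+s\eta\Delta^2 .$$
Here $S=f_j(X)-f_j(y)>\tau$. Each term of $S$ is at most $2\Delta$ in absolute value, so $\Delta>0$. Put $\beta=\sqrt\xi/\sigma$, and note that $2\beta\Delta\le2\sqrt{\xi/(s\eta)}\le\kappa$.

If $\beta\,\mathbb E[S\mid\text{state}]\ge6\xi$, then *tilt*: sieve the permitted moves with
$$a_i(u)=\exp\big(-\kappa-\beta(\varphi_{ji}(u)-\varphi_{ji}(y_i))\big)\in[e^{-2\kappa},1],$$
multiply $\lambda$ by $e^{-\kappa}$, and end the step.

**(d)** Otherwise the step is *tight*. Put $\theta=6k^{-3}\sigma$. Take the largest value $\ell$ of $d$ for which the sets $G_i=\{u\in A_i:d_i(u)\ge\ell\}$ and the number $g=|G|_A$ satisfy
$$g\ge k^{-10}\qquad\text{and}\qquad sg\ell^2\ge\sigma^2/k. \tag{5}$$
Delete $G$.

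The searcher's *run* performs steps until $|A|_A<1/4$, when it is *exhausted*, or until $H$ steps have been made. Throughout a run, $\lambda_0/2\le\lambda\le\lambda_0$.

**Lemma 3.** *In a tight step, a value $\ell$ satisfying (5) exists, and $\Pr(f_j(X)>\theta\mid\text{state})\le k^{-6}$ just before $G$ is deleted. The numbers $g$ of one run sum to at most 1.*

*Proof.* We have $0\le f_j(X)<S$ and $\mathbb E[S\mid\text{state}]<6k^{-9}\sigma$. Markov's inequality gives the probability bound.

Since $S>\tau$, we also have $s\eta\Delta^2=O(\xi\sigma^2)$, and therefore $sk^{-10}\Delta^2=O(\sigma^2/k)$. Let $d^*$ be the decreasing rearrangement on $(0,1]$ of the random variable $d_i(u)\mathbf 1_{u,w\in A_i}$ under $\mu$. As $d^*\le\Delta$,
$$s\int_{k^{-10}}^1d^*(x)^2\,dx\ge\sigma^2/2 .$$
Hence some $x\ge k^{-10}$ has $s\,x\,d^*(x)^2\ge\sigma^2/(20\ln k)\ge\sigma^2/k$. The value $\ell=d^*(x)$ has $g\ge x$ and satisfies (5).

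Finally, the families deleted in one run are disjoint, and $g\le\mu(u\in G_i)$. ∎

The *trace* of a run records, for each step, its index $j$ and the part in which it ended. Together with $J$, the trace determines $A,\lambda,d,G^0,\tau,\sigma,\ell$ and $G$. There are $\exp(O(k^{23}))$ lists and partial traces. This count lets us control the inequality $j$ although it is chosen adaptively.

**Lemma 4.** *With probability $1-\exp(-\Omega(k^{25}))$, the list $J$ and the initial centre are such that the following hold for every trace, whenever at most $2s+1$ blocks are exposed.*

1. *At the start of a step, part (b) is reached with $\rho$-probability at least $1/120$.*
2. *At the start of part (b), part (c) is reached with $\rho$-probability at least $1/5$.*
3. *In part (c), $\ln\mathbb E_\rho e^{\beta S}\le5\xi$.*

*Proof.* Fix $J$ and a partial trace, including the index $j$ of the current step where needed. Consider three functions of the centre:

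- $F_1(y)$ is the number of permitted moves that change the parity of $y$, divided by $N|B|$;
- $F_2(y)$ is the $\rho$-probability that deleting $G^0$ lowers $f_j(y)$ by at least $\tau$;
- $F_3(y)=\kappa^{-1}\ln\mathbb E_\rho e^{\beta S}$.

A block moves with $\rho$-probability at most $\lambda_0$. Changing or exposing one block therefore changes each function by at most $4\lambda_0$.

We compute the means for uniform $y$ with no block exposed. The partner $y_{i'}$ is uniform and independent of $y_i$, so
$$\mathbb EF_1\ge\tfrac12\big(|A|_A-1/D\big)\ge0.12 .$$

For $u,w$ in $A_i$ and in one class, the probability that $y_i=w$ and block $i$ moves to $u$ is symmetric in $u$ and $w$. The change in $f_j(y)$ caused by deleting $G^0$ is thus a sum of independent symmetric variables $\zeta_i$. If $\Delta=0$, this gives $\mathbb EF_2\ge1/2$.

Let $\Delta>0$. For $u\in G^0_i$, at least half of the values $w\in A_i\cap B_i(u)$ lie at the median or on the side opposite to $u$. Hence $\sum_i\Pr(|\zeta_i|\ge\Delta)\ge s\eta/6$, and by symmetry $\sum_i(1-\mathrm{conc}(\zeta_i,\Delta/2))\ge s\eta/12$. By (2), we can fix $c_1$ so small that $|\sum_i\zeta_i|\le\tau$ has probability at most $1/2$. Then $\mathbb EF_2\ge1/4$.

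The same symmetry, with $\ln(1+x)\le x$ and $\cosh x-1\le x^2$ for $|x|\le1$, gives
$$\kappa\,\mathbb EF_3\le s\beta^2\,\mathbb E_\mu\big[(\varphi_{ji}(u)-\varphi_{ji}(w))^2\,\mathbf 1_{u,w\in A_i}\big]\le4\beta^2\sigma^2=4\xi .$$

By bounded differences, each function is within $0.01$ of its mean except with probability $\exp(-\Omega(N/s^2))=\exp(-\Omega(k^{25}))$. For fixed $J$, the initial centre is uniform under $\Pr_0$. So (3) and a union bound give this estimate for all lists and traces at once. Exposing $2s+1$ blocks adds an error $O(s^2/N)<0.01$. We obtain $F_1\ge0.1$, $F_2\ge0.2$ and $\kappa F_3\le5\xi$. This proves items 2 and 3.

For item 1, sampling under $\rho$ exposes each block independently with probability at most $1/(2N)$. It exposes none with probability at least $1/2$, which suffices if $y\notin\Pi$. If $y\in\Pi$, it exposes exactly one move, and that move changes the parity, with probability at least
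$$\frac12\cdot\frac1{2s}\cdot\frac{\lambda_0}3\cdot NF_1\ \ge\ \frac1{120}.$$
The new centre is then outside $\Pi$. ∎

**Lemma 5.** *In each round, the run is exhausted with probability $1-O(k^{-2})$.*

*Proof.* For a fixed list $J$, let $p_J$ be the law of the initial pair $(y,\omega)$ under $\Pr_0$. Its conditional law of $\omega$ given $y$ is $\rho$. The replacements are fresh, so (3) gives $\Pr(J,y,\omega)\le2^{k+1}p_J(y,\omega)$. The initial potential therefore satisfies
$$\mathbb E\Phi=\mathbb E\ln\frac{\Pr(J,y,\omega)}{p_J(y,\omega)}+\mathbb E\ln\frac{p_J(y)}{\Pr(J,y)}\le(k+1)\ln2+\ln2^{k^2}\le2k^2 .$$
The second term is bounded by Jensen's inequality, as there are at most $2^{k^2}$ lists.

Assume that the initial state is as in Lemma 4. For a tilt, let $\rho'$ be proportional to $e^{\beta S}\rho$. The relative entropy to $\rho'$ is
$$\Phi-\beta\,\mathbb E[S\mid\text{state}]+\ln\mathbb E_\rho e^{\beta S}\le\Phi-\xi .$$
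The tilt turns $\rho'$ into the new reference distribution. By (4), it lowers $\Phi$ by at least $\xi$ in expectation.

Under $\rho$, a step reaches (c) with probability at least $1/600$. If the true conditional probability is below $1/1200$, then (4) and Pinsker's inequality show that (a) and (b) lower $\Phi$ by a positive constant in expectation. Otherwise, with probability at least $1/1200$, the step tilts or is tight. In both cases,
$$\mathbb E\big[\text{decrease of }\Phi+\xi\cdot\mathbf 1_{\text{tight}}\ \big|\ \text{state}\big]\ge\xi/1200 .$$

We have $\Phi\ge0$, and a run has at most $k^{10}$ tight steps by Lemma 3. Counting only runs that start as in Lemma 4, the expected number of steps is therefore at most $1200(2k^2/\xi+k^{10})=O(k^{20})$. By Markov's inequality, the run makes $H$ steps with probability $O(k^{-2})$. ∎

### 4.3 Collecting the Inequalities

The referee watches each run and may *interrupt* it in a tight step, just before $G$ is deleted. It then appends $j$ to $J$ and starts the next round. The rest of the run is still defined, so Lemmas 3–5 apply to it, but the referee does not see it and it has no effect on later rounds. If a run ends without interruption, the round is *lost* and the index 1 is appended.

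Let $C_i$ be the set of values of block $i$ that the referee has not seen deleted in any round. A class is *sound* if, at every moment so far, the class then containing it had all but a fraction $1/(10k)$ of its values in $C_i$. Block $i$ is *alive* if $i\in T$, the referee has never seen it exposed, and $B_i(X_i)$ is sound.

The referee's *view* consists of $T$, the replacements, the classes of all $X_i$, the outcomes of the sieves it has watched, and the values $X_i$ of all blocks that are not alive. It determines the searcher's state.

All decisions are fixed functions of the view. We can therefore also run the experiment under $\Pr_0$, abandoning it if a view of $\Pr$-probability zero arises. Every observation concerns one block at a time. So under $\Pr_0$, given the view, the values of the alive blocks are independent.

The law $\nu_i$ of an alive block is supported on $C_i\cap B_i(X_i)$, where it is proportional to the product of all numbers $a_i(u)$ used so far. This product lies between $1-O(kH\kappa)$ and 1. On the support, we thus have
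$$\frac1{2|B|}\le\nu_i(u)\le\frac2{|B|}. \tag{6}$$

The referee interrupts at the first tight step that satisfies both
$$\sum_{i\text{ alive}}\nu_i(G_i)\ge\gamma gs/10 \tag{7}$$
and
$$\Pr(f_j(X)>\theta\mid\text{view})\le1/(10k). \tag{8}$$

Call a tight step *fresh* if $\mu(B_i(u)\text{ is sound and }u\in C_i\cap G_i)\ge\gamma g$ just before $G$ would be deleted.

**Lemma 6.** *With probability $1-o(1)$, every fresh step that the referee sees satisfies (7).*

*Proof.* Fix the traces and interruption points of all rounds up to a fresh step. There are $\exp(O(k^{24}))$ such histories. A history determines all partitions, all deleted families, and which classes are sound.

Put $Z_i=|C_i\cap G_i\cap B_i(X_i)|/|B|$ if the following conditions hold, and $Z_i=0$ otherwise:

- $i\in T$ and $B_i(X_i)$ is sound;
- $X_i\in C_i$;
- no replacement $R_i$ has been deleted in its own round;
- all coins of block $i$ for sampling and tilting are at most $1-2\kappa$.

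For the fixed history, the $Z_i\in[0,1]$ are independent under $\Pr_0$. Given a sound class, the last three conditions are independent, and each has probability at least $0.9$. Freshness gives $\sum_i\mathbb E_0Z_i\ge\gamma gs/2$.

By (5), $\gamma gs\ge k^{44}$. The Chernoff bound gives $\sum_iZ_i\ge\gamma gs/4$ except with probability $\exp(-\Omega(k^{44}))$. By (3) and a union bound, this holds for all histories with probability $1-o(1)$.

If the history occurs, every block with $Z_i>0$ is alive, and $\nu_i(G_i)\ge Z_i/2$ by (6). This gives (7). ∎

**Lemma 7.** *With probability $1-o(1)$, no round is lost.*

*Proof.* Let $\Gamma$ be the sum of $g$ over the tight steps that the referee sees and that violate (8). Conditioning first on the view, and then on the searcher's state as in Lemma 3, gives
$$\mathbb E\Gamma\le10k\ \mathbb E\sum_{\text{all tight steps}}g\,\mathbf 1_{f_j(X)>\theta}\le10k\cdot k\cdot k^{-6}.$$
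Thus, with probability $1-o(1)$, three things hold: $\Gamma\le k^{-3}$, the conclusion of Lemma 6 is true, and all $k$ runs would be exhausted if continued. Assume all three.

Let $z$ be the fraction of pairs $(i,u)$ that leave $C$ through a deletion just before which $B_i(u)$ was sound. A sound class has at least half of its values in $A_i$, so deleting $G$ adds at most $2|G|_A$ to $z$. A tight step that is not fresh adds at most $\gamma g$. A fresh step that is not interrupted violates (8). Therefore
$$z\le4kH\eta+k\gamma+2\Gamma=O(k^{-3}).$$

The classes that cease to be sound in a given round are disjoint. Each has more than a fraction $1/(10k)$ of its values counted in $z$. So they cover at most a fraction $10kz$ of the pairs $(i,u)$. In all rounds together, the referee therefore sees at most a fraction $z+10k^2z=O(1/k)$ of the pairs deleted.

An exhausted run has $\mu(u\notin A_i)\ge\frac12(1-|A|_A)>3/8$. Hence every run is interrupted before it is exhausted. ∎

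*Proof of Proposition 1.* After an interruption, the referee learns the refined classes. Let $f^-$ and $f^+$ be the least and greatest values of $f_j$ when the blocks alive at the interruption range over their refined classes and the other blocks are fixed as in $X$. The round *passes* if $[f^-,f^+]$ meets $[0,\theta]$. This event is determined by the new view.

Under $\Pr$, an interrupted round passes whenever $f_j(X)\le\theta$. By (8) and Lemma 7, all $k$ rounds pass with probability at least $1/2$.

Now work under $\Pr_0$, and condition on the view at an interruption. If the round passes, then
$$0\le f_j(X)\le\theta,\qquad\text{or}\qquad f^-\le\theta<f^+,\qquad\text{or}\qquad f^-<0\le f^+ .$$

In an alive block, at most one of the $D$ sorted parts straddles a given number. That part has probability at most $2/D$ by (6). Replace the blocks' minima by their maxima one at a time, using independence. This shows that each of the last two events has probability at most $2N/D\le1/50$.

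For the first event, consider an alive block. By soundness and (6), each side of the median used in (b), with the median included, has $\nu_i$-mass at least $1/10$. An interval of length $\ell/2$ misses either all values of $\varphi_{ji}$ on $G_i\cap B_i(X_i)$ or one whole side. Hence
$$1-\mathrm{conc}(\varphi_{ji}(X_i),\ell/2)\ge\nu_i(G_i)/10 .$$
By (2), (5) and (7), the first event has probability
$$O\!\left(\frac{1+\theta/\ell}{\sqrt{\gamma gs}}\right)=O\big(k^{-22}+k^{-3}\cdot k^{2}\cdot k^{1/2}\big)=o(1).$$

Under $\Pr_0$, each round thus passes with conditional probability at most $1/4$, and all pass with probability at most $4^{-k}$. By (3), $1/2\le2^{k+1}4^{-k}$, which is false. ∎

## 5 Transformation with New Atoms

### 5.1 When the Gap Closes

Once $|M|$ is known, every linear test on $M$ can be made antimonotone. The idea is that of Berkowitz's (1982) pseudo-complements for slice functions. It suffices to store $|M|$ in binary.

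**Theorem 2.** *Let $P$ have $n$ atoms and integer weights and bounds, with no atom occurring both positively and negatively in one constraint. In polynomial time one can construct a basic program $Q$ that represents $P$ with $2\lceil\log_2(n+1)\rceil+1$ new atoms.*

*Proof.* Let $V=At(P)$ and $v=\lceil\log_2(n+1)\rceil$. The new atoms are $f$ and $c_i,\bar c_i$ for $i\le v$. Include the rules $c_i\leftarrow\mathit{not}\ \bar c_i$ and $\bar c_i\leftarrow\mathit{not}\ c_i$. For $0\le t<2^v$, let $\mathit{code}(t)$ be the conjunction of these atoms that spells $t$.

To *forbid* a body, add the rule with head $f$ whose body is that body together with $\mathit{not}\ f$. Forbid $\mathit{code}(t),\,[V]\,(t-1)$ and $\mathit{code}(t),\,(t+1)\,[V]$ for every $t$. For each rule of $P$ and each bound of its head, forbid its body together with the violation of that bound.

The upper bound of a constraint $W$ is an inequality $\sum_{a\in V}e_ax_a\le e$, where $x$ is the characteristic vector of $M$. Let $E=\max_a|e_a|$, and define
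$$U_t(W)=[a=e_a+E:a\in V]\,(e+Et).$$
On sets with exactly $t$ atoms of $V$, this is equivalent to the upper bound of $W$. Let $L(W)$ be $W$ without its upper bound. For each rule $W_0\leftarrow W_1,\dots,W_r$, each atom $p$ occurring positively in $W_0$, and each $t\le n$, include
$$p\leftarrow \mathit{code}(t),\ [V\setminus\{p\}]\,(t-1),\ L(W_1),U_t(W_1),\dots,L(W_r),U_t(W_r). \tag{9}$$

An answer set of $Q$ omits $f$ and contains exactly one code. By the forbidden bodies, it has the form $M'=M\cup\mathit{code}(|M|)$, where $M\subsete\nobreak V$ is a model of $P$. Conversely, every such $M'$ is a model of $Q$, because for $t=|M|$ the second condition in (9) says that $p\in M$.

For such an $M'$, the code is derived first, after which only the rules (9) with $t=|M|$ can add atoms. The constraints $U_t(W)$ and $[V\setminus\{p\}]\,(t-1)$ are antimonotone, so they are conditionally satisfied exactly when $M$ satisfies them. Since no atom has both signs in $W$, conditional satisfaction of $L(W)$ is the second inequality of (1). The rules (9) thus derive exactly what $P$ derives under the stable model semantics. Hence $M'$ is an answer set of $Q$ if and only if $M$ is a stable model of $P$. ∎

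### 5.2 When the Gap Remains

The answer sets of a basic program form an antichain. The stable models below also form an antichain, so a normal program can represent them without new atoms. The obstacle is size alone.

Fix an integer $k\ge2$. A *row* consists of 2 atoms, a *group* of $24k^2$ rows, and a *segment* of $10k^4$ groups. A subset of a segment is

- *large* if it consists of all atoms except one row in each group;
- *small* if it lies in a single group and contains exactly one atom of each row of that group.

No small set is contained in a large one. Take $k$ disjoint segments. Let $\mathcal F_k$ be the antichain of sets that are large or small in every segment.

**Lemma 8.** *There is a basic program $P'_k$ with $n=480k^7+1$ atoms, unit weights and size $O(n^2)$ whose stable models are the members of $\mathcal F_k$.*

*Proof.* Include $a\leftarrow\mathit{in}(a)$ for each atom of a segment, and use one more atom $f$ to forbid bodies. In each segment, forbid all cardinalities except those of a large and a small set. With the small cardinality, forbid two atoms from one row or from different groups. With the large cardinality, forbid a half-filled row and a completely filled group. The models without $f$ are exactly the members of $\mathcal F_k$, and the rules $a\leftarrow\mathit{in}(a)$ derive them. No stable model contains $f$. ∎

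**Theorem 3.** *For all sufficiently large $k$, every basic program that represents $P'_k$ with at most $\log_2k$ new atoms has size greater than $2^k$.*

*Proof.* Suppose that $Q$ is such a program of size at most $2^k$. For each $M\in\mathcal F_k$, fix a set $\alpha(M)$ of new atoms for which $M\cup\alpha(M)$ is an answer set. The function $\alpha$ takes at most $k$ values.

In each segment, choose a large set and a small set, all independently and uniformly. For $0\le j\le k$, let $M_j$ use the large sets in the first $j$ segments and the small sets in the others.

Fix $i<j$, and let $U$ be the union of segments $i+1,\dots,j$. In the derivation of $M_j\cup\alpha(M_j)$, take the first stage that derives an atom of $U$. Let $r_{ij}$ be the first rule that does so at that stage. By conditional satisfaction, its body holds in
$$(M_j\setminus U)\cup\alpha(M_j)\cup I\qquad\text{for every }I\subseteq M_j\cap U. \tag{10}$$
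We claim that $M_i\cup\alpha(M_j)$ violates $r_{ij}$, except with probability at most $0.9k^{-2}+2^{-\Omega(k)}$.

*Few groups are biased.* Condition on $M_j\setminus U=M_i\setminus U$. The set $M_j\cap U$ is described by independent uniform variables, one per group, naming its empty row. Classify these sets by the pair $(\alpha(M_j),r_{ij})$, which takes at most $k2^k$ values. Except with probability $k2^{-k}$, the class $\mathcal C$ of the chosen set has density at least $4^{-k}$.

For a uniform member of $\mathcal C$, let $\delta_g$ be the relative entropy of the empty row of group $g$ with respect to a uniform row. Subadditivity of entropy gives $\sum_g\delta_g\le2k$. Call $g$ *biased* if $\delta_g>1/(4k)$. At most $8k^2$ groups are biased.

For any distributions $p,q$ and event $E$, Jensen's inequality gives $p(E)\le\mathrm{KL}(p\|q)+\ln\mathbb E_qe^{\mathbf 1_E}\le\mathrm{KL}(p\|q)+2q(E)$. So in an unbiased group, any given $3k$ rows contain the empty row with probability at most
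$$\frac1{4k}+2\cdot\frac{3k}{24k^2}=\frac1{2k}. \tag{11}$$

The small sets that form $M_i\cap U$ are independent of $M_j$. They use a biased group, or the group of the head of $r_{ij}$, with probability at most $(8k^2+1)/(10k^4)\le0.9k^{-2}$. Suppose that they do neither, and fix the at most $k$ groups that they use. The head of $r_{ij}$ is then false in $M_i$.

*The body remains true.* With the atoms outside $U$ fixed as in (10), the body of $r_{ij}$ is a system of at most $2^{k+1}$ inequalities $\sum_{a\in U}e_ax_a\le e$. Fix one of them, and give each atom the weight $\max(e_a,0)$. Apply (10) to the atoms with positive coefficients. It shows that every member of $\mathcal C$ has weight at most $e$.

Call the $3k$ heaviest rows of each used group *heavy*. By (11) and a union bound, some member $Y$ of $\mathcal C$ has no empty heavy row.

In each heavy row, independently, the small set omits at least half of the row's weight with probability at least $1/2$. If this happens in two heavy rows of a group, the small set omits at least as much weight from that group as $Y$ does. Except with probability $k(3k+1)8^{-k}$, this happens in all used groups. Then $M_i\cap U$ has weight at most that of $Y$, and so satisfies the inequality. A union bound over the inequalities proves the claim.

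There are at most $k^2$ pairs $i<j$. So for some choice of the sets, $M_i\cup\alpha(M_j)$ violates $r_{ij}$ for all $i<j$. Two of the $k+1$ sets $\alpha(M_j)$ are equal. For that pair, the answer set $M_i\cup\alpha(M_i)$ violates a rule of $Q$, a contradiction. ∎

## 6 Conclusion

The transformation of Liu and You has no efficient inverse over the same atoms. Circular justification makes the stable model semantics exponentially more succinct than the answer set semantics, even when the target may use choice rules, recursion and real weights. Under the syntactic conditions of Theorem 2, storing one number, the cardinality of the model, removes this advantage. For basic targets, $\Theta(\log n)$ new atoms are then necessary and sufficient for polynomial size.

Theorem 1 allows constraints in heads but no new atoms, while Theorem 3 allows new atoms but only atomic heads. We have not determined whether a bounded number of new atoms suffices when both are allowed. Targets with $\ne$ aggregates are also outside our lower bounds, and the exponents have not been optimized.
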